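# Resource Allocation without Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides one unit of resource among $K$ arms. Each arm succeeds with probability proportional to its share, up to an unknown cut-off. Dagan and Crammer obtained regret $O(\log n)$ when the learner is told *which* arms succeeded. We ask what happens when it is told only *how many*.

The regret remains logarithmic, but its coefficient changes. Suppose the optimal allocation fully funds $\ell$ arms and leaves one more arm with failure probability $q$. We give an algorithm whose coefficient is $O(\ell^2/q)$. We also prove a lower bound that holds at almost every instance, and that matches when the ratios between the funded cut-offs and the next one are bounded away from $0$ and $1$. Over instances with well-separated cut-offs, where semi-bandit regret is uniformly logarithmic, the minimax regret becomes $\Theta(K^{4/3}n^{1/3})$.

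## 1 Introduction

In the allocation problem of Lattimore, Crammer and Szepesvári (2014), a learner chooses amounts $M_{k,t}\ge0$ with $\sum_kM_{k,t}\le1$ on each round $t$. Arm $k$ then succeeds, written $X_{k,t}=1$, with probability $\min(1,M_{k,t}/\nu_k)$, independently of the other arms. The cut-offs $\nu_1,\dots,\nu_K$ are unknown, and the reward is $Y_t=\sum_kX_{k,t}$.

Lattimore et al. proved a regret bound of $O(\log^2n)$. Dagan and Crammer (2018) improved it to the optimal $O(\log n)$ by exploiting a certificate: a failure of arm $k$ proves that $\nu_k>M_{k,t}$. Both algorithms need to know which arm failed.

We study a learner that observes only its reward $Y_t$, such as a scheduler with one counter of completed jobs. Both known sources of fast learning seem to be lost. A failure cannot be attributed to an arm. The variance of the observation also does not vanish at the optimum, because one arm is only partly funded and keeps failing. As far as we know, the best available bound for this feedback is $\tilde O(\mathrm{poly}(K)\sqrt n)$, from bandit convex optimization (Agarwal et al., 2011). In a related model, with known success curves and unknown rewards, Bachoc et al. (2025) proved that observing only the total does raise the regret from polylogarithmic to $\Omega(\sqrt n)$.

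We show that the cut-off model behaves differently, because a weaker certificate survives. The partly funded arm can account for one failure in a round, but not for two. Double failures are enough for logarithmic regret, and our lower bounds show that their scarcity determines its coefficient.

Other variants with per-arm feedback were studied by Lattimore et al. (2015), Verma et al. (2019) and Montanari et al. (2026). Achddou et al. (2022) treat total-reward feedback for smooth, strongly concave returns. Special noise is known to improve rates on continuous action sets, for example when it has a known atom (Kleinberg et al., 2008) or vanishes at the optimum (Lumbreras and Tomamichel, 2024). Neither of these noise models covers ours.

## 2 Two Arm Problem

This section explains the rates informally. The proofs do not rely on it.

Let $K=2$, with $\nu_2\approx2\nu_1$ and $\nu_2<1<\nu_1+\nu_2$. The optimal allocation gives $\nu_1$ to the first arm and the rest to the second, which fails with probability $q=1-(1-\nu_1)/\nu_2$.

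Suppose that $\nu_1$ is known up to an error $\delta\ll q$, and that the learner wants to halve this error. It varies $M_1$ by about $\delta$, pays about $\delta$ per round, and watches the frequency of some event.

| Event | Its probability | Change in its probability | Rounds needed | Regret |
|---|---|---|---|---|
| Arm 1 fails (semi-bandit) | $\delta$ | $\delta$ | $1/\delta$ | $1$ |
| $Y\le1$ | $q$ | $\delta$ | $q/\delta^2$ | $q/\delta$ |
| $Y=0$ | $q\delta$ | $q\delta$ | $1/(q\delta)$ | $1/q$ |

There are about $\log n$ halvings, so the last row suggests regret $(\log n)/q$. A learner may also stop refining and pay $n\delta$. The three costs $q/\delta$, $1/q$ and $n\delta$ coincide at $q=n^{-1/3}$ and $\delta=q^2$, where each equals $n^{1/3}$.

With $\ell$ fully funded arms, each halving takes $\ell$ times longer because the arms share one signal. Each round also costs $\ell$ times more. This gives the factor $\ell^2$.

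## 3 Multi-Arm Problem

Let $V(\nu)$ be the largest expected reward of an allocation. Define
$$r_\nu(M)=V(\nu)-\sum_k\min(1,M_k/\nu_k),\qquad R_n=\mathbb E\sum_{t\le n}r_\nu(M_t).$$
Number the arms so that $\nu_1\le\dots\le\nu_K$, and put $\nu_{K+1}=\infty$. The learner does not know this order.

Let $\ell$ be the largest index with $\nu_1+\dots+\nu_\ell\le1$. The optimal allocation $M^*$ gives $\nu_k$ to each arm $k\le\ell$. If $\ell<K$, it gives the remainder $S^*$ to the *marginal arm* $\ell+1$, which fails with probability
$$q=1-S^*/\nu_{\ell+1}.$$
If $\ell=K$, put $q=1$. We use two classes of instances.

- For $0<\gamma\le1/2$, an instance is *$\gamma$-separated* if all cut-offs lie in $[\gamma,1/\gamma]$ and $|\nu_k-\nu_{\ell+1}|\ge\gamma$ for all $k\ne\ell+1$.
- An instance is *regular* if $1\le\ell<K$, $S^*>0$ and $\nu_\ell<\nu_{\ell+1}<\min(1,\nu_{\ell+2})$. Almost every $\nu\in(0,1)^K$ with $\sum_k\nu_k>1$ is regular.

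The symbols $C$, $c$ and $\lesssim$ refer to absolute positive constants. With semi-bandit feedback, Theorem 2 of Dagan and Crammer (2018) gives
$$R_n\lesssim\Big(\ell+\frac{\nu_{\ell+1}}{\nu_{\ell+1}-\nu_\ell}+\sum_{k\ge\ell+2}\frac{\nu_k}{\nu_k-\nu_{\ell+1}}\Big)\log n+(\ell+1)\max\Big(1,\log\frac1{\nu_1}\Big)+K\log K.\tag{1}$$
This bound does not involve $q$.

**Our Contribution.** From now on, algorithms observe only $Y_t$, and they may be randomized. We start with a bound that holds at every horizon.

**Theorem 1.** *Given $K$, $\gamma$ and $n\ge2$, there is an algorithm such that, on every $\gamma$-separated instance,*
$$R_n\le C\min\Big\{\frac{(\ell+1)^2}{q}\log n,\ \ (\ell+1)\sqrt{qn},\ \ (\ell+1)^{4/3}n^{1/3}\Big\}+C(K/\gamma)^C\log n .$$

On regular instances the last term can be made $o(\log n)$, with no prior knowledge. The coefficient of $\log n$ then depends neither on $K$ nor on the gaps.

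**Theorem 2.** *There is an anytime algorithm such that, on every regular instance,*
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le C\,\frac{\ell^2}{q}.$$

For $k\le\ell$, let $\kappa_k=\min(\nu_k/\nu_{\ell+1},\,1-\nu_k/\nu_{\ell+1})$.

**Theorem 3.** *For every anytime algorithm and Lebesgue-almost every regular instance,*
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac cq\Big(\sum_{k\le\ell}\sqrt{\kappa_k}\Big)^2 .$$

Thus the optimal coefficient is $\Theta(\ell^2/q)$ at almost every regular instance where a constant fraction of the $\kappa_k$ are bounded below. If also $K=O(\ell)$ and the relative gaps in (1) are constant, then (1) has coefficient $O(\ell)$. In that case, hiding which arms failed costs a factor $\Omega(\ell/q)$.

**Theorem 4.** *Let $\ell\ge1$, $K=\ell+1$ and $\ell^2/n\le q_0\le1/(4\ell)$. For every algorithm, even one that knows $n$ and $q_0$, there is a regular, $\frac1{2K}$-separated instance with $\ell$ fully funded arms and $q\in[q_0/2,q_0]$ on which*
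$$R_n\ge c\min\{\ell\sqrt{q_0n},\ \ell^2/q_0\}.$$

Taking $q_0=(\ell^2/n)^{1/3}$ and comparing with Theorem 1 gives the minimax rate.

**Corollary.** *For $K\ge2$, $\gamma\le1/(2K)$ and $n\ge(K/\gamma)^C$, the minimax regret over $\gamma$-separated instances is $\Theta(K^{4/3}n^{1/3})$.*

On the same class, (1) is logarithmic in $n$.

Here is the idea behind the lower bounds. Lowering a cut-off changes the law of $Y$ only if that arm is currently underfunded. An underfunded arm, however, adds noise to the evidence about every other arm. A size-bias identity shows that the information about all $\ell$ arms together is of the same order as the information about one. The proofs are in Appendix C.

## 4 Algorithm

The main procedure, the *tracker*, refines rough lower estimates $L_k>0$ of the cut-offs. Appendix B explains how to obtain them. In this section, Section 5 and Appendix A, the arms are numbered so that $L_1\le\dots\le L_K$.

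The tracker keeps a window of probe points for each relevant arm. It perturbs all these arms at once and independently, as in Spall (1992). The probability of any event determined by $Y$ is linear in $M_k$ except for a kink at $\nu_k$. A second difference therefore tests whether a window contains the cut-off, and the other arms cannot create a false kink. The tests have only constant confidence. Their errors are repaired by backtracking, as in the noisy search of Feige et al. (1994), which avoids extra factors of $\log n$ and $\log\ell$.

One further difficulty is that, for small $q$, the learner cannot tell whether the last arm it tracks can be fully funded. We truncate that arm's allocation at the available resource. The truncation creates a kink of its own, so the same search finds the correct allocation in both cases.

**Setup.** Let $b$ be the largest index with $L_1+\dots+L_{b-1}+L_b/2\le1$. If there is none, always give the whole resource to arm 1. If $b=K$, let arm $b+1$ be a dummy that always fails. Put
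$$\eta=10^{-5}/b,\qquad s_0=1-\sum_{k<b}L_k,\qquad \mu=\min(1,s_0/L_b)\in[\tfrac12,1],$$
$$I_k=[1,1+\eta]\ \ (k<b),\qquad I_b=[\mu-66b\eta,\ \mu+b\eta].$$
Each arm $k\le b$ has a center $z_k\in I_k$ and a spacing $h_k\le|I_k|$. Initially $(z_k,h_k)=(1,\eta)$ for $k<b$, and $(z_b,h_b)=(\mu,b\eta)$.

**One round.** Let $s=1-\sum_{k<b}L_k(z_k+65h_k)$. Draw $i_1,\dots,i_b$ independently and uniformly from $\{-65,\dots,65\}$, and allocate
$$M_k=L_k(z_k+i_kh_k)\quad(k<b),$$
$$M_b=\min\{s,\,L_b(z_b+i_bh_b)\},\qquad M_{b+1}=\big(s-L_b(z_b+65h_b)\big)_+ .$$
The other arms receive nothing.

**One phase.** The phases have scales $\delta=\eta,\eta/2,\eta/4,\dots$, and the windows stay fixed within a phase. Put $\beta=b\delta$ and $H=\sum_{k\le b}h_k$. The smallest permitted spacing is $\underline h_k=\delta$ for $k<b$, and $\underline h_b=\beta$. Fix an absolute constant $\varepsilon>0$ with $648(2\varepsilon)^{1/20}\le1/16$, and a sufficiently large absolute integer $A$.

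> 1. Play $\lceil1/\beta\rceil$ rounds. Let $\hat\pi$ be the fraction of them with $Y=b-1$.
>    - If $\varepsilon\hat\pi/2<\sqrt\beta+129H$, use **Mode 1**: set $j=b$ and $g=1/8$.
>    - Otherwise use **Mode 2**: set $j=b-1$ and $g=\varepsilon\hat\pi/2$.
>
>    Call a round an *alarm* if $Y<j$.
> 2. Play $m=\lceil1/(g\delta)\rceil$ rounds. Let $Z$ be the number of alarms among them.
> 3. Play $N=A(Z+1)m$ rounds. From these rounds compute, for $k\le b$ and $|i|\le64$,
> $$T_{k,i}=\frac{131}N\sum_{\text{alarms}}\big(\mathbf 1\{i_k=i-1\}-2\cdot\mathbf 1\{i_k=i\}+\mathbf 1\{i_k=i+1\}\big).$$
> 4. For each $k\le b$, if $T_{k,i}>gh_k/8$ for some $i$, **zoom in** at one such $i$: replace $z_k$ by the projection of $z_k+ih_k$ onto $I_k$, and $h_k$ by $\max(h_k/8,\underline h_k/2)$. Otherwise **zoom out**: replace $h_k$ by $\min(8h_k,|I_k|)$.
>
>    In Mode 2, arm $b$ uses a different rule. If $|z_b-s/L_b|\le64h_b$, it zooms in at an $i$ for which $z_b+ih_b$ is closest to $s/L_b$. Otherwise it zooms out.

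The two modes correspond to the last two rows of the table in Section 2. The tracker does not need the horizon, and it stores $O(K)$ numbers.

Call $L$ *good* if the following hold:

- $L_k\le\nu_k$ for all $k$;
- $\nu_k\le(1+\eta)L_k$ for all $k\le b$;
- the allocation $M^\circ$ that fills the arms to their true cut-offs, in the order of $L$, is optimal.

Put $q^\circ=1-M_b^\circ/\nu_b$. For good $L$, either $b=\ell+1$ and $q^\circ=q$, or $b=\ell$ and $q^\circ=0$ (see Appendix A.1).

**Theorem 5.** *If $L$ is good, then for all $n\ge2$ the tracker satisfies*
$$R_n\lesssim b^2\log n+\min\Big\{\frac{b^2}{q^\circ}\log n,\ \ b\sqrt{q^\circ n},\ \ b^{4/3}n^{1/3}\Big\}.$$

## 5 Proof Outline of Theorem 5

We state four lemmas, proved in Appendix A, and deduce the theorem from them. In a given phase, define the *targets*
$$\theta_k=\nu_k/L_k\ \ (k<b),\qquad\theta_b=\min(s,\nu_b)/L_b,$$
and the potentials
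$$\Phi_k=\max\Big\{h_k,\frac{(z_k-\theta_k)^2}{64h_k}\Big\},\qquad u=\frac1\beta\sum_{k\le b}\Phi_k\ge1 .$$
Given the past, the rounds of the phase are i.i.d., and the outcomes $X_k$ within a round are independent. Let $f_k$ be the failure probability of arm $k$ in such a round, and put
$$\varphi=\sum_{k<b}f_k,\qquad f=\varphi+f_b,\qquad\pi=\Pr[Y=b-1].$$

The first lemma shows that $u\beta$ controls the error of the allocation.

**Lemma 1.** *Each round of the phase has regret $\lesssim u\beta$. Moreover,*
$$H\le u\beta,\qquad\varphi\le73\sum_{k<b}\Phi_k,\qquad|f-q^\circ|\lesssim u\beta,\qquad f/8\le\pi\le f,$$
*and $\Pr[Y-X_k=b-1]\ge1/8$ for every $k\le b$.*

Call an update of arm $k$ *correct* if it zooms in at an $i$ with $|z_k+ih_k-\theta_k|\le h_k$, or zooms out while $|z_k-\theta_k|>64h_k$.

**Lemma 2.** *Given the past, the update of each arm $k<b$ is correct with probability at least $1-2\varepsilon$. The same holds for arm $b$ if $\varphi<\sqrt\beta$.*

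A correct update shrinks the potential faster than the scale shrinks. Arms that fall behind therefore catch up.

**Lemma 3.** *In every phase, $\mathbb E u^5\lesssim1$.*

The last lemma shows that step 1 selects the cheaper mode.

**Lemma 4.** *Given the past, the expected length of the phase is*
$$\lesssim\frac{u^4}{\delta^2}\min\Big\{\beta+q^\circ,\ \frac\beta{q^\circ}\Big\}.$$

Since $\beta/\delta=b$, Lemmas 1, 3 and 4 show that the expected regret of a phase is $\lesssim b^2(1+\min\{q^\circ/\beta,1/q^\circ\})$. Its contribution to $R_n$ is also $\lesssim n\beta$, because at most $n$ of its rounds count. Hence, for every $\beta_*\ge1/n$,
$$R_n\lesssim n\beta_*+b^2\log n+b^2\sum_{\text{phases with }\beta\ge\beta_*}\min\Big\{\frac{q^\circ}\beta,\frac1{q^\circ}\Big\}.$$
The choice $\beta_*=1/n$ gives the first bound of Theorem 5. The choice $\beta_*=\max(1/n,b\sqrt{q^\circ/n})$ gives the second. For the third, bound the minimum by the geometric mean $\beta^{-1/2}$ and take $\beta_*=(b^2/n)^{2/3}$. ∎

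## 6 Summary

Logarithmic regret in the cut-off model does not require semi-bandit feedback. That feedback saves a factor of $\ell$, and it prevents the marginal arm from masking the failures of the others. Without it, the worst well-separated instances have regret $\Theta(K^{4/3}n^{1/3})$.

The absolute constants in the algorithm are very large, and we make no claim about its practical performance. Theorems 2 and 3 leave a gap when most of the $\kappa_k$ are small. Finally, the proofs use the independence of the arms, and we do not know what is possible when failures are correlated.

## A Proof of Theorem 5

### A.1 Proof of Lemma 1

For every input $L$, good or not, the ranges of the windows give
$$s_0-66b\eta L_b\le s\le s_0,\qquad M_b\ge(\mu-66b\eta-65\cdot67b\eta)L_b\ge0.45L_b.\tag{2}$$
In particular, the allocation is feasible. If $b<K$, the maximality of $b$ gives $s_0-L_b<L_{b+1}/2$, so
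$$M_{b+1}\le(s_0-L_b)_++66b\eta L_b\le0.501L_{b+1}.$$

Now let $L$ be good. Then $\theta_k\in I_k$ for all $k\le b$. Given the probe point $x=z_k+i_kh_k$, arm $k\le b$ fails with probability
$$1-\frac{L_k}{\nu_k}\min(x,\theta_k).\tag{3}$$
If $k<b$, or if $k=b$ and $s>\nu_b$, this is at most $(\theta_k-x)_+$. In particular, $\varphi\le66b\eta<0.001$.

Arm $b$ succeeds with probability at least $0.4$, and arm $b+1$ fails with probability at least $0.4$. So, for each $k\le b$, there is probability at least $1/8$ that all arms of $\{1,\dots,b\}\setminus\{k\}$ succeed and arm $b+1$ fails. This gives $\Pr[Y-X_k=b-1]\ge1/8$ and $\pi\ge f/8$. A union bound gives $\pi\le f$.

Since $h_k\le\Phi_k$, we have $H\le u\beta$. Also $|z_k-\theta_k|\le8\sqrt{h_k\Phi_k}\le8\Phi_k$, so every probe point is within $73\Phi_k$ of $\theta_k$. This gives the bound on $\varphi$.

Let $s^\circ=1-\sum_{k<b}\nu_k$. Then $s^\circ>0$, and $s^\circ-\nu_b<\nu_{b+1}/2$ if $b<K$. Therefore
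$$M^\circ_k=\nu_k\ \ (k<b),\qquad M_b^\circ=\min(s^\circ,\nu_b),\qquad M^\circ_{b+1}=s^\circ-M_b^\circ,$$
and the remaining arms get nothing. This proves the relation between $(b,q^\circ)$ and $(\ell,q)$ stated in Section 4.

Finally, $|s-s^\circ|\le73L_b\sum_{k<b}\Phi_k$. Since $L_b\theta_b\le s$, every probe point $x$ of arm $b$ satisfies
$$|\min(s,L_bx)-M_b^\circ|\le73L_b\Phi_b+|s-s^\circ|\le73L_bu\beta .$$
This gives $|f_b-q^\circ|\le73u\beta$. Applied to the top probe point, it also gives $|M_{b+1}-M^\circ_{b+1}|\le146L_bu\beta$. The regret of the round is at most $\sum_k|M_k-M_k^\circ|/\nu_k\lesssim u\beta$. ∎

### A.2 Proof of Lemma 2

Condition on step 1. Let $a=\Pr[Y<j]$ and $G_k=\Pr[Y-X_k=j-1]$. An alarm occurs exactly when $Y-X_k<j-1$, or when $Y-X_k=j-1$ and arm $k$ fails. The variable $Y-X_k$ is independent of $(i_k,X_k)$. Taking second differences in (3) therefore gives
$$\mathbb E[T_{k,i}\mid Z]=G_k\frac{L_k}{\nu_k}\big(h_k-|z_k+ih_k-\theta_k|\big)_+,\qquad\operatorname{Var}[T_{k,i}\mid Z]\le\frac{262^2a}N.\tag{4}$$

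Fix $k$, and recall that $h_k\ge\delta$ and $m\ge1/(g\delta)$. By Chebyshev's inequality, the probability that some $T_{k,i}$ deviates from its mean by $gh_k/8$ or more is
$$\lesssim\mathbb E\frac a{Ng^2\delta^2}\le\frac{am}A\,\mathbb E\frac1{Z+1}\le\frac1A .$$
The last step uses $(m+1)a\,\mathbb E[1/(Z+1)]\le1$ for $Z\sim\mathrm{Bin}(m,a)$. Choose $A$ so that this probability is at most $\varepsilon$. By Markov's inequality, $\varepsilon\hat\pi>\pi$ also has probability at most $\varepsilon$. Assume that neither event occurs.

Consider an arm that follows the main rule of step 4. If it zooms in at $i$, the mean in (4) is positive, so the update is correct. If $|z_k-\theta_k|\le64h_k$ and $G_k\ge g$, some mean in (4) is at least $gh_k/4$, so the arm does zoom in. It remains to show that $|z_k-\theta_k|\le64h_k$ implies $G_k\ge g$.

In Mode 1 this is part of Lemma 1. In Mode 2 we have $k<b$, and (3) gives $f_k\le129h_k$. Since $\pi\ge2g$ and $g\ge129H$,
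$$G_k=\Pr[Y-X_k=b-2]\ge\pi-f_k\ge2g-129H\ge g .$$

Now consider arm $b$ in Mode 2. There are three cases.

- If $s\le\nu_b$, then $\theta_b=s/L_b$ and the update is correct.
- If $s>\nu_b$ and $\theta_b>z_b+64h_b$, the arm zooms out, which is correct.
- Otherwise (3) gives $f_b\le129h_b$. Then $\varphi\ge\pi-f_b\ge2g-129H\ge\sqrt\beta$, which the lemma excludes. ∎

### A.3 Proof of Lemma 3

Primes denote values in the next phase. Let $\tilde\Phi_k$ be the potential of the new window with respect to the old target. Projection onto $I_k$ can only move the center closer to the target.

After a correct zoom in, $|z'_k-\theta_k|\le h_k\le8h_k'$, so $\tilde\Phi_k=h_k'$. After a correct zoom out, $64h_k<|z_k-\theta_k|\le|I_k|$, so $h'_k=8h_k$ and $\tilde\Phi_k=\Phi_k/8$. In both cases
$$\tilde\Phi_k\le\Phi_k/8+\underline h_k/2 .$$
After any update, $|z_k'-\theta_k|\le72\sqrt{h_k\Phi_k}$ and $h_k/8\le h_k'\le8h_k$, so $\tilde\Phi_k\le648\Phi_k$.

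For $k<b$ the target never moves. Write $\|\cdot\|_p$ for the $L^p$ norm. Lemma 2 and the choice of $\varepsilon$ give
$$\|\Phi_k'\|_{20}\le\Big(\frac18+648(2\varepsilon)^{1/20}\Big)\|\Phi_k\|_{20}+\frac\delta2\le\frac3{16}\|\Phi_k\|_{20}+\frac\delta2 .$$
Initially $\Phi_k=\delta$, and $\delta'=\delta/2$. By induction, $\|\Phi_k\|_{20}\le2\delta$ in every phase. Hence
$$\Big\|\sum_{k<b}\Phi_k\Big\|_{20}\le2\beta,\qquad\Pr[\varphi\ge\sqrt\beta]\lesssim\beta^{10},\tag{5}$$
where the second bound uses Lemma 1 and Markov's inequality.

For arm $b$ we always have $\Phi_b\le1/\beta$. Treating the event $\varphi\ge\sqrt\beta$ separately gives
$$\|\tilde\Phi_b\|_5\le\frac3{16}\|\Phi_b\|_5+\frac\beta2+\frac{648}\beta\Pr[\varphi\ge\sqrt\beta]^{1/5}\le\frac3{16}\|\Phi_b\|_5+C\beta .$$
The target of arm $b$ moves by some $d\le|s-s'|/L_b\le73\sum_{k<b}(\Phi_k+\Phi_k')$. By (5), $\|d\|_{10}\lesssim\beta$. Since $h_b'\ge\beta/2$, we have $\Phi_b'\le2\tilde\Phi_b+d^2/\beta$. Thus
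$$\|\Phi_b'\|_5/\beta'\le\tfrac34\,\|\Phi_b\|_5/\beta+C .$$
Initially $\Phi_b\le69\beta$, so $\|\Phi_b\|_5\lesssim\beta$ in every phase. Together with (5), this proves the lemma. ∎

### A.4 Proof of Lemma 4

Given step 1, the expected length of the phase is
$$\lceil1/\beta\rceil+m+Am(1+am)\lesssim\frac1{g\delta}+\frac a{g^2\delta^2}.\tag{6}$$

In Mode 1 we have $a\le f$, so (6) is $\lesssim1/\delta+f/\delta^2$. In Mode 2 an alarm requires two failures among the arms $1,\dots,b$, so $a\le\varphi f\lesssim u\beta f$. Since $g\ge\sqrt\beta$, (6) is then $\lesssim1/(\sqrt\beta\,\delta)+uf/\delta^2$.

By Markov's inequality, Mode 2 has probability at most $f/\sqrt\beta$. The expected length is therefore
$$\lesssim\frac1\delta+\frac{uf}{\delta^2}+\frac f{\beta\delta}\lesssim\frac{u^2(\beta+q^\circ)}{\delta^2}.\tag{7}$$
This proves the first bound.

For the second bound, let $C_1$ be a large absolute constant. If $q^\circ\le C_1u\sqrt\beta$, then $\beta+q^\circ\lesssim u^2\beta/q^\circ$, and (7) suffices. Otherwise Lemma 1 gives $q^\circ/2\le f\le2q^\circ$ and $\pi\ge q^\circ/16$. We split according to the outcome of step 1.

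- If $\hat\pi\ge\pi/2$, then $\varepsilon\hat\pi/2\ge\varepsilon q^\circ/64\ge130u\sqrt\beta$. So Mode 2 is used, with $g\ge\varepsilon q^\circ/64$, and (6) is $\lesssim u\beta/(q^\circ\delta^2)$.
- By Chebyshev's inequality, $\Pr[\hat\pi<\pi/2]\le4\beta/\pi\lesssim\beta/q^\circ$. On this event (6) is $\lesssim u/\delta^2$ in either mode.

Adding the two contributions completes the proof. ∎

## B Proofs of Theorems 1 and 2

The arms are again numbered by their true cut-offs.

### B.1 Proof of Theorem 1

Let $\xi=\min(10^{-5}/K,\gamma^2/2)$ and $\alpha=\xi\gamma^2/2$. Give each arm in turn the amount $\gamma$, and the others nothing, for $\lceil\alpha^{-2}\log(2Kn)\rceil$ rounds. In these rounds $Y$ is the outcome of that arm, and its mean is $\gamma/\nu_k\ge\gamma^2$. Let $\hat p_k$ be the empirical mean. Then run the tracker with $L_k=\gamma/(\hat p_k+\alpha)$.

By Hoeffding's inequality, all empirical means are within $\alpha$ of their expectations with probability at least $1-1/n$. On this event $L_k\le\nu_k\le(1+\xi)L_k$ for all $k$, and so $\nu_k-L_k\le\gamma/2$. By separation, the order of $L$ places every other arm on the correct side of the marginal arm.

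If $b$ is undefined, then $\ell=0$ and the tracker plays optimally. Otherwise $L$ is good, and Theorem 5 applies with $(b,q^\circ)$ equal to $(\ell+1,q)$ or $(\ell,0)$. The initial rounds, the exceptional event and the term $b^2\log n$ together cost at most $C(K/\gamma)^C\log n$. ∎

### B.2 Proof of Theorem 2

To avoid paying for confidence $1-1/n$, we use the deterministic lower bounds of Dagan and Crammer. They give $V(L)\ge V(\nu)$ with certainty, so the learner can test $L$ by comparing its reward with $V(L)$. In this subsection, $O(\cdot)$ may depend on the regular instance $\nu$.

**Lemma 5.** *There is $c_\nu>0$ with the following property. If $0<L_k\le\nu_k$ for all $k$ and $L$ is not good, then every allocation that the tracker can make on input $L$ has expected reward at most $V(L)-c_\nu$.*

*Proof.* Otherwise there are inputs $L^i\le\nu$ that are not good, and corresponding allocations $M^i$ with expected reward above $V(L^i)-1/i$. That reward is at most $V(\nu)\le V(L^i)$. Hence $V(L^i)\to V(\nu)$. Also $M^i\to M^*$, since the optimum is unique. Pass to a subsequence with $L^i\to L$.

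We claim that $L_k=\nu_k$ for $k\le\ell+1$, and $L_k\ge\nu_{\ell+1}$ for $k>\ell+1$. Indeed, $V$ is non-increasing in each cut-off. Because $0<S^*<\nu_{\ell+1}$, it strictly increases if one of the first $\ell+1$ cut-offs is lowered, or if another cut-off is lowered below $\nu_{\ell+1}$. A violation of the claim would thus contradict $V(L^i)\to V(\nu)$.

It follows that, for large $i$, the arms $1,\dots,\ell$ come first in the order of $L^i$, and $b\in\{\ell,\ell+1\}$. If arm $\ell+1$ came next, $L^i$ would be good for large $i$. So some arm $k>\ell+1$ comes next. If $b=\ell$, then $M^i_{\ell+1}=0$. If $b=\ell+1$, then $M_k^i\ge0.45L_k^i$ by (2). Both contradict $M^i\to M^*$. ∎

The algorithm runs in epochs $x=1,2,\dots$ of length $n_x=2^{2^x}$. During epoch $x$ it repeats the following *attempt*, each time from scratch.

> 1. Give each arm, alone, each of the amounts $x^{-2},2x^{-2},\dots,1$ for $x^3$ rounds. Let $L_k$ be the largest amount at which arm $k$ failed, or $x^{-2}$ if it never failed.
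> 2. Run the tracker on $L$. Abort at the first $t\ge x^3$ for which the average reward of its first $t$ rounds is below $V(L)-1/x$.

Let $x$ be large, so that $L\le\nu$ with certainty. For the analysis, continue the sequence of attempts beyond the end of the epoch.

*Cost of an attempt.* Step 1 costs $O(x^5)$. If $L$ is not good, Lemma 5 and Azuma's inequality show that step 2 survives round $t\ge x^3$ with probability at most $\exp(-c_\nu^2t/(8K^2))$. Its expected cost is then $O(x^3)$. If $L$ is good, Theorem 5 bounds the expected regret of the first $n_x$ rounds of step 2 by $C(\ell^2/q)\log n_x$.

*Number of attempts.* For each $k$, some tested amount lies between $x^{-2}$ and $2x^{-2}$ below $\min(\nu_k,1)$. At that amount the arm fails with probability at least $x^{-2}$ per round. So, with probability at least $1-Ke^{-x}$, we have $L_k\ge\min(\nu_k,1)-2x^{-2}$ for all $k$. Since $\nu_{\ell+1}<1$, such an $L$ is good, and
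$$V(L)\le V(\nu)+O(x^{-2})\le V(\nu)+1/(2x).$$
For such an $L$, an abort at a time $t\in[\tau,2\tau)$ requires
$$\sum_{t'\le t}(V(\nu)-Y_{t'})>\tau/(2x).$$
The left side is the non-decreasing sum $\sum_{t'\le t}r_\nu(M_{t'})$ plus a martingale with bounded increments. By Theorem 5 and Doob's inequality, its maximum over $0\le t\le2\tau$ has expectation $O(\sqrt\tau)$. Such an abort therefore has probability $O(x/\sqrt\tau)$. Summing over $\tau=x^3,2x^3,4x^3,\dots$ gives $O(x^{-1/2})$.

Each attempt is thus aborted with probability at most $1/2$, and the expected number of attempts is at most 2. The regret of epoch $x$ is at most $C(\ell^2/q)2^x+O(x^5)$. Over the epochs that meet the first $n$ rounds, $\sum_x2^x\lesssim\log n$ and $\sum_xx^5=o(\log n)$. The finitely many early epochs cost $O(1)$. ∎

## C Proofs of Theorems 3 and 4

### C.1 The information in one round

For a regular instance, define
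$$\lambda=\frac1{\nu_{\ell+1}},\qquad\Delta=\min\Big(1-\frac{\nu_\ell}{\nu_{\ell+1}},\,1-\frac{\nu_{\ell+1}}{\nu_{\ell+2}}\Big),\qquad W=\frac{2\ell+6/q}\Delta .$$
Since $V(\nu)=\lambda+\sum_{k\le\ell}(1-\lambda\nu_k)$, we have
$$r_\nu(M)=\lambda\Big(1-\sum_kM_k\Big)+\sum_k\Big[(1-\lambda\nu_k)_++\lambda M_k-\min\Big(1,\frac{M_k}{\nu_k}\Big)\Big].$$
Every term is non-negative. For $k\le\ell$, the bracket equals $\lambda(M_k-\nu_k)$ if $M_k\ge\nu_k$, and $(1-\lambda\nu_k)(1-M_k/\nu_k)$ otherwise. For $k>\ell+1$, it is at least $\Delta\lambda M_k$.

In this appendix, $f_k$ is the failure probability of arm $k$ under $M$, and we write $\varphi=\sum_{k\le\ell}f_k$ and $p=f_{\ell+1}$. Note that
$$|p-q|\le\lambda|M_{\ell+1}-S^*|\le\lambda\Big(1-\sum_kM_k\Big)+\lambda\sum_{k\le\ell}|M_k-\nu_k|+\lambda\sum_{k>\ell+1}M_k .$$
Comparing term by term gives
$$r_\nu(M)\ge\sum_{k\le\ell}\kappa_k\frac{|M_k-\nu_k|}{\nu_k},\qquad\varphi\le\frac{r_\nu(M)}\Delta,\qquad|p-q|\le\frac{r_\nu(M)}\Delta.\tag{8}$$

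Let $\delta_1,\dots,\delta_\ell>0$ have sum $D\le1$. For each $k$ in a set $U\subseteq\{1,\dots,\ell\}$, let $\nu^k$ be obtained from $\nu$ by lowering $\nu_k$ by at most $\delta_k\nu_k$. Let
$$\mathrm{Hel}_k(M)=\tfrac12\sum_y\Big(\sqrt{\Pr\nolimits_\nu[Y=y\mid M]}-\sqrt{\Pr\nolimits_{\nu^k}[Y=y\mid M]}\Big)^2 .$$

**Lemma 6.** *For every allocation $M$,*
$$\sum_{k\in U}\frac{\mathrm{Hel}_k(M)}{\delta_k}\le2q+\frac{4D}q+W\,r_\nu(M).$$

*Proof.* Passing to $\nu^k$ lowers $f_k$ by some $d_k\le\min(f_k,\delta_k)$. We first show that the left side is at most
$$2\ell\varphi+2p+2\min(1,D/p).\tag{9}$$
Since $\mathrm{Hel}_k$ is at most the total variation distance, $\mathrm{Hel}_k\le d_k\le\delta_k$. This gives (9) when $\varphi>1/2$, so assume $\varphi\le1/2$.

Let $F$ count the failures among the arms $1,\dots,\ell+1$. The other arms only add independent noise, so by data processing we may replace $Y$ by $F$. Let $P$ be the law of $F$ under $\nu$, and let $Q_k$ be the law of the same count with arm $k$ omitted. Then
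$$P(y)=(1-f_k)Q_k(y)+f_kQ_k(y-1),\qquad yP(y)=\sum_{k\le\ell+1}f_kQ_k(y-1).\tag{10}$$
The first identity gives $Q_k\le2P$ for $k\le\ell$. It also shows that passing to $\nu^k$ changes $P(y)$ by $d_k(Q_k(y)-Q_k(y-1))$, which vanishes wherever $P(y)=0$. Using $(\sqrt v-\sqrt{v'})^2\le(v-v')^2/v$ and $d_k\le\delta_k$, we get
$$\frac{\mathrm{Hel}_k}{\delta_k}\le\frac{d_k}2\sum_{y:P(y)>0}\frac{Q_k(y)^2+Q_k(y-1)^2}{P(y)} .$$
Summed over $k$, the terms with $Q_k(y)^2$ contribute at most $D$. For each $y\ge1$, the second identity in (10) gives
$$\frac12\sum_{k\in U}\frac{d_kQ_k(y-1)^2}{P(y)}\le P(y-1)\sum_{k\in U}\frac{f_kQ_k(y-1)}{P(y)}\le yP(y-1).$$
The sum over $y\ge2$ is at most $2\mathbb EF=2(\varphi+p)$. The term $y=1$ is at most 1. It is also at most $D/p$, because $P(1)\ge p(1-\varphi)\ge p/2$. Since $D\le\min(1,D/p)$, this proves (9).

Considering $p\ge q/2$ and $p<q/2$ separately gives $\min(1,D/p)\le2D/q+2|p-q|/q$. Substituting this and (8) into (9) proves the lemma. ∎

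### C.2 A cube of instances

We follow the method of Assouad (1983). To add up the information about different arms, we need all of it evaluated under the same instance. Hellinger distances allow this (Jayram, 2009; Foster et al., 2024), and we prove the form that we use.

Consider $2^\ell$ regular instances that share the fully funded arms $1,\dots,\ell$ and the cut-offs of all other arms. For $k\le\ell$, let $\nu_k\in\{a_k,a_k+w_k\}$, where $w_k\le\delta_k(a_k+w_k)$. Put $\Gamma=\sum_k1/\delta_k$.

**Lemma 7.** *Suppose that an algorithm satisfies*
$$n(2q+4D/q)+WR_n\le\Gamma/256\tag{11}$$
*at every vertex of the cube. Then, for every $t\le n$,*
$$2^{-\ell}\sum_\nu\sum_{k\le\ell}\frac1{\Gamma\delta_k}\,\mathbb E_\nu\min\Big(1,\frac{|M_{k,t}-\nu_k|}{w_k}\Big)\ge\frac14 .$$

*Proof.* Take an edge in direction $k$, with upper endpoint $\nu$ and lower endpoint $\nu^k$. Let $\mathcal I=\mathbb E_\nu\sum_{t\le n}\mathrm{Hel}_k(M_t)$. Transcripts include the algorithm's random seed.

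Stop the interaction just before observing the first round that would bring $\sum_t\mathrm{Hel}_k(M_t)$ above $1/32$. Under $\nu$, the square root of the likelihood ratio of $\nu^k$ to $\nu$, divided by $\prod_t(1-\mathrm{Hel}_k(M_t))$, is a martingale with mean one. Up to the stopping time, this product is at least $31/32$. The stopped transcripts therefore have Hellinger affinity at least $31/32$, and total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$.

Under $\nu$, an early stop has probability at most $32\mathcal I$. So the full transcripts have total variation distance at most $1/4+32\mathcal I$.

Now choose $k$ with probability $1/(\Gamma\delta_k)$, and then a uniformly random edge in direction $k$. Apply Lemma 6 at each vertex, with $U$ the set of coordinates that take their upper value. By (11), the mean of $\mathcal I$ is at most $2/256$. The mean total variation distance is thus at most $1/2$.

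For any allocation, the two losses $\min(1,|M_k-\nu_k|/w_k)$ at the endpoints of an edge sum to at least 1. Their expectations therefore sum to at least one minus the total variation distance. Averaging over the edges proves the lemma. ∎

### C.3 Proof of Theorem 4

Put $v=1/(K+1)$ and
$$D=10^{-3}\min\Big\{\ell\sqrt{\frac{q_0}n},\ \frac{\ell^2}{q_0n}\Big\}\le10^{-3}q_0,\qquad\delta_k=\frac D\ell .$$
Take $\nu_k\in\{v(1-\delta_k),v\}$ for $k\le\ell$, and $\nu_K=2v/(1-q_0)$.

At every vertex $S^*\in[2v,2v+vD]$, so $q\in[q_0/2,q_0]$. The vertices are regular and $\frac1{2K}$-separated. They satisfy $\kappa_k\ge1/4$ and $\Delta\ge1/2$. Since $q_0\le1/(4\ell)$, they also satisfy $W\le25/q_0$. Here $\Gamma=\ell^2/D$.

Suppose that $R_n<nD/16$ at every vertex. Then the left side of (11) is at most
$$2nq_0+10nD/q_0\le(2\cdot10^{-3}+10^{-5})\,\ell^2/D\le\Gamma/256 .$$
By Lemma 7 and (8), every round has regret at least $(D/4)\cdot(1/4)$ on average over the vertices. This is a contradiction. Hence some vertex has $R_n\ge nD/16$, which is the claimed bound. ∎

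### C.4 Proof of Theorem 3

The statement is in the spirit of the almost-everywhere bound of Rissanen (1984). We apply Lemma 7 to each binary digit of the cut-offs, and then use a law of large numbers over the digits.

*A small box.* Fix an algorithm $\mathcal A$ and a regular instance $\bar\nu$. Bars denote quantities evaluated at $\bar\nu$. Put $B=\sum_{k\le\ell}\sqrt{\bar\kappa_k}$ and $r_0=\bar q/(4\bar W)$.

Take a box centered at $\bar\nu$, with sides $w_k=\sigma\bar\nu_k/\sqrt{\bar\kappa_k}$ for $k\le\ell$, and $\sigma$ for $k>\ell$. For small $\sigma$, every $\nu$ in the box has these properties:

- it is regular, with the same fully funded arms and marginal arm as $\bar\nu$;
- the values $\nu_k,\kappa_k,q,W$ are within a factor of 2 of their values at $\bar\nu$;
- $|r_\nu(M)-r_{\bar\nu}(M)|\le r_0/2$ for all $M$.

Countably many such boxes cover the regular instances. By Fubini's theorem, we may fix the coordinates $k>\ell$. It then suffices to prove $\liminf R_n/\log n\ge cB^2/\bar q$ almost surely, when
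$$\nu_k=\bar\nu_k-\frac{w_k}2+w_k\sum_{j\ge1}\omega_{k,j}2^{-j}\qquad(k\le\ell)$$
and the $\omega_{k,j}$ are independent fair bits. Let $\mathcal G_j$ be generated by the first $j$ bits of every coordinate.

*One scale.* Let $t_0=\lfloor B/(6144\sigma\bar q)\rfloor$, which is positive for small $\sigma$, and let $t_j=2^jt_0$. Define
$$e_j(\mathcal A,\nu)=\frac1{t_j}\sum_{t_j<t\le2t_j}\ \sum_{k\le\ell}\frac{\sqrt{\bar\kappa_k}}B\,\mathbb E_\nu\min\Big(1,\frac{2^j|M_{k,t}-\nu_k|}{w_k}\Big)\in[0,1].$$
By (8),
$$R_{2t_j}-R_{t_j}\ge\frac{\sigma t_0B}4\,e_j(\mathcal A,\nu)\ge\frac{cB^2}{\bar q}\,e_j(\mathcal A,\nu).\tag{12}$$

Call $M$ *costly* if $r_{\bar\nu}(M)>r_0$. Let $\mathcal A_j$ follow $\mathcal A$ until the number of costly allocations would exceed $\sqrt{t_j}$, and play the optimal allocation of $\bar\nu$ from then on. Throughout the box, the regret of $\mathcal A_j$ over $2t_j$ rounds is at most $4r_0t_j+K\sqrt{t_j}$.

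Fix all bits except those of index $j$. The resulting instances form a cube with sides $2^{-j}w_k$. For this cube we may take $\delta_k=2^{1-j}\sigma/\sqrt{\bar\kappa_k}$, which gives $\Gamma=2^jB/(2\sigma)$. For $\mathcal A_j$ with horizon $2t_j$ and large $j$, the left side of (11) is at most
$$2t_j(5\bar q+8D/\bar q)+2\bar WK\sqrt{t_j}\le12\bar qt_j\le\Gamma/256 .$$
Write $E_j=e_j(\mathcal A_j,\nu)$. Lemma 7 gives $\mathbb E[E_j\mid\mathcal G_{j-1}]\ge1/4$ for all large $j$, where the expectation is over the bits.

*Many scales.* From here on, $O(\cdot)$ may depend on the box. If two instances share their first $i\ge j$ bits, their cut-offs differ by $O(2^{-i})$. Their transcripts over $2t_j$ rounds are then within $O(2^{j-i})$ in total variation, so their values of $E_j$ differ by $O(2^{j-i})$.

Let $\xi_j=E_j-\mathbb E[E_j\mid\mathcal G_{j-1}]$. For $i>j$, the variable $\xi_j$ is within $O(2^{j-i})$ of a $\mathcal G_{i-1}$-measurable variable, while $\mathbb E[\xi_i\mid\mathcal G_{i-1}]=0$. Hence $|\mathbb E\xi_i\xi_j|=O(2^{j-i})$, and $\mathbb E(\sum_{j\le J}\xi_j)^2=O(J)$.

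By Chebyshev's inequality and the Borel–Cantelli lemma, $J^{-1}\sum_{j\le J}\xi_j\to0$ almost surely along the perfect squares. Since $|\xi_j|\le1$, the same holds along all $J$. Thus, for almost every $\nu$,
$$\liminf_{J\to\infty}\frac1J\sum_{j\le J}E_j\ge\frac14.\tag{13}$$

*Returning to $\mathcal A$.* Fix a $\nu$ that satisfies (13). We need only consider those $n$ for which $R_n\le\log^2n$. A costly round has regret at least $r_0/2$. So, if $2t_j\le n$, the algorithms $\mathcal A$ and $\mathcal A_j$ differ by time $2t_j$ with probability at most $2\log^2n/(r_0\sqrt{t_j})$. Therefore
$$\sum_{j:2t_j\le n}\big(E_j-e_j(\mathcal A,\nu)\big)\le\sum_{j\ge1}\min\Big(1,\frac{2\log^2n}{r_0\sqrt{t_j}}\Big)=O(\log\log n).$$
There are $\log_2n-O(1)$ indices $j$ with $2t_j\le n$. Summing (12) over them and applying (13) gives
$$R_n\ge(c-o(1))\,\frac{B^2}{\bar q}\log n .$$
∎
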